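# The Volume of the Set of Coherent Lower Previsions and the Behavior of Its Typical Elements

Claude

*Autonomous unpublished manuscript*

## Abstract

The coherent lower previsions on a finite set of gambles form a convex polytope. We ask how large it is and what a uniformly random point of it looks like. We answer both questions, for growing possibility spaces, for the normalized gambles with $k+1$ evenly spaced payoffs. For $k=1$, the coherent lower probabilities on $n$ elementary events have volume $((1.2367\ldots+o(1))/n)^{2^n}$, and almost all of them are nearly vacuous on almost all events. For $k\ge2$, almost all coherent lower previsions give almost all gambles nearly the same positive value. We compute this value, which tends to $1/3$ as $k$ grows, and we find the limit law of the local fluctuations.

## 1 INTRODUCTION

Suppose a subject has stated a price for each gamble in a finite list, and all we are told is that her prices are coherent. What should we expect them to be? If they are fair prices, her model is a point of the unit simplex, and the uniform distribution on that simplex gives the classical answer.

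Now suppose they are only supremum buying prices, so that her model is a coherent lower prevision (Walley 1991). The simplex is then replaced by the polytope studied by Quaeghebeur (2010). He showed how to compute its constraints and vertices and tabulated their numbers, in particular for the indicators of all nontrivial events and for the *values-based* sets, whose gambles have payoffs in $\{0,1/k,\dots,1\}$. These numbers describe the polytope's boundary, but do not tell us where its bulk lies.

In this paper, for every fixed $k\ge1$ and a growing possibility space, we obtain

(a) the polytope's volume per dimension, with the exact leading constant;

(b) the value that a typical coherent lower prevision gives to a typical gamble; and

(c) the joint limit law of its differences between neighboring gambles.

The volume is also the probability that independent, uniformly distributed prices in $[0,1]$ are coherent.

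Earlier work on these models concerns extreme points (Quaeghebeur & De Cooman 2008; De Bock & De Cooman 2015) and facets (Studený & Kratochvíl 2022). Random coherent lower previsions and random concave functions have been generated as lower envelopes (Nakharutai et al. 2018; Baxendale & Wong 2022), which gives distributions different from ours. The closest volume results we know are those of Brightwell & Tetali (2003), for monotone set functions, and Narayanan & Sheffield (2024), for discrete concave functions on a planar lattice. In both, each constraint involves a bounded number of values. Our constants also depend on constraints that involve a growing number of them. We know of no earlier result on (a)–(c), even for lower probabilities.

Our upper bound is an entropy argument in the tradition of Kahn (2001). It borrows the idea that conditioning on a sample of variables makes small groups of the others nearly independent (Raghavendra & Tan 2012; Brandão & Harrow 2016).

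**Overview** Section 2 states the results and Section 3 proves them. Section 4 works out what they say in particular cases, and Section 5 concludes.

**Notation** The possibility space is $\Omega=\{1,\dots,n\}$. The integer $k\ge1$ is fixed, and implicit constants may depend on it. Put $\mathcal X:=\{0,\dots,k\}^n$, $N:=|\mathcal X|$, and
$$\mathcal K:=\{x/k: x\in\mathcal X,\ \min x=0,\ \max x=k\}.$$
Then $1-|\mathcal K|/N$ is exponentially small in $n$. The polytope of coherent lower previsions on $\mathcal K$ is $\mathcal C\subset\mathbb R^{\mathcal K}$.

*Level $j$* of $x$ is the set $\{i:x_i=j\}$. We call $x$, and also $x/k$, *$\delta$-even* if every level has relative size within $\delta$ of $1/(k+1)$. For fixed $\delta>0$, only an exponentially small fraction of $\mathcal X$ is not $\delta$-even.

Unit vectors are written $e_i$. We use $\mathbb E$ for expectations over our own random choices and $h$ for differential entropy (see Cover & Thomas 2006).

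## 2 THE POLYTOPE & ITS ASYMPTOTICS

We first put coherence in a convenient form (§2.1). Then we introduce the constants and state the results (§2.2).

### 2.1 SUPPORTING VECTORS

By the lower envelope theorem (Walley 1991, §3.3), $\underline P$ is coherent iff each of its values is attained by a linear prevision that dominates $\underline P$ on $\mathcal K$. We rescale by setting $F(x):=nk\,\underline P(x/k)$. Coherence then means that every $x$ in $k\mathcal K$ has a *supporting vector* $\pi\in\mathbb R^n$:
$$\pi\ge0,\qquad \sum_i\pi_i=n,\qquad \pi\cdot x=F(x),\qquad \pi\cdot z\ge F(z)\ \text{ for all }z\in k\mathcal K.\tag{1}$$
Whenever the points involved lie in $k\mathcal K$, it follows that
$$F(x)\ge F(x-e_i),\qquad 2F(x)\ge F(x-e_i)+F(x+e_i),\tag{2}$$
$$\pi_i\ge F(x+e_i)-F(x),\qquad \pi_i+\pi_{i'}\ge F(x+e_i+e_{i'})-F(x).\tag{3}$$
These inequalities and the budget $\sum_i\pi_i=n$ will turn out to determine the volume to leading order.

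### 2.2 CONSTANTS & RESULTS

Let $q\in(0,1)$ solve
$$\ln\frac ba=\frac qb,\qquad\text{where } a:=k+\frac q2,\quad b:=k+1-\frac q2.\tag{4}$$
There is exactly one solution, because the difference between the two sides decreases strictly in $q$ and changes sign. Define
$$\gamma_k:=\frac{k+1}{k^2b}\,e^{1-q-aq/b},\qquad v_k:=\frac{k-1}{2k}\Big(1-\frac{2(k+1)q}{3b}\Big),\qquad w:=\frac{2(k+1)q}{kb}.$$
Let $\Theta(j):=wj(2k-j)$, and let $Z$ be a random variable with density
$$\frac{kb}{k+1}\exp\Big(-\frac{k}{k+1}\max\{0,\zeta-w/2\}\Big),\qquad 0\le\zeta\le w.\tag{5}$$
In the three theorems, $n\to\infty$ and $\underline P$ is uniformly distributed on $\mathcal C$.

*Theorem 1 (Volume).* $\ n\,(\operatorname{vol}\mathcal C)^{1/|\mathcal K|}\to\gamma_k$. ◁

*Theorem 2 (Typical value).* For every sequence of $o(1)$-even gambles $g_n$ in $\mathcal K$, we have $\mathbb E|\underline Pg_n-v_k|\to0$. The same holds for uniformly chosen gambles. ◁

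*Theorem 3 (Local structure).* Fix $d$. Choose $x'$ uniformly in $\{0,\dots,k\}^{n-d}$, independently of $\underline P$, and put $g_z:=(z,x')/k$ for $z\in\{0,\dots,k\}^d$. These gambles lie in $\mathcal K$ with probability tending to one. Jointly in $z$,
$$nk\,(\underline Pg_z-\underline Pg_0)\ \longrightarrow\ \sum_{i=1}^d\Theta(z_i)+Z_z-Z_0$$
in distribution, where the $Z_z$ are independent copies of $Z$. ◁

In the proofs, the constants arise from the following functions of $u\in[0,1]$, where $0\le j<k$:
$$\psi_j(u):=2(k-j)+\frac q2-\max\{q,u\},\qquad \phi:=\frac1{k+1}\sum_{j<k}\psi_j,\qquad \chi:=\frac1{k+1}\sum_{j<k}\frac jk\psi_j.$$
We also put
$$s_j:=\Theta(j+1)-\Theta(j)=(2(k-j)-1)w,\qquad \mu:=\mathbb E\max\{w/2,Z\},\qquad h^*:=\ln(k\gamma_k).$$

*Lemma 1 (Identities).* The quantile function of $Z$ is $Q(u):=\int_0^u1/\phi$, and
$$h(Z)=-\int_0^1\ln\phi=h^*,\qquad \int_0^1\frac\chi\phi=v_k,\qquad \frac1{k+1}\sum_{j<k}(s_j+\mu)=1.\quad◁$$

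*Proof.* Let $\Lambda(u):=k+1+q/2-\max\{q,u\}$. It equals $b$ on $[0,q]$ and then falls with slope $-1$ to $a$. Summation gives
$$\phi=\frac{k\Lambda}{k+1},\qquad \frac\chi\phi=\frac{k-1}{2k}\Big(1-\frac{k+1}{3\Lambda}\Big).$$
By (4), $\int_0^q1/\Lambda=\int_q^11/\Lambda=q/b$ and $\int_0^1\ln\Lambda=\ln b+aq/b+q-1$. This gives both integrals, as well as $Q(q)=w/2$ and $Q(1)=w$.

The law with quantile function $Q$ has density $\phi(u)$ at $Q(u)$, which is (5), and entropy $\int_0^1\ln Q'$. Finally, $\mu=qw/2+\int_q^1Q$, so $s_j+\mu=\int_0^1\psi_jQ'$. Summing over $j$ gives the last identity. □

## 3 VOLUME DETERMINATION

Write $H:=N^{-1}\ln\operatorname{vol}(nk\,\mathcal C)$, so that Theorem 1 says $H\to h^*$. We first construct enough coherent lower previsions for the lower bound (§3.1–§3.2). Next, we turn (2) and (3) into an inequality for the conditional distributions of single values (§3.3–§3.5). All three theorems follow from that inequality (§3.6).

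### 3.1 INSCRIBING A CUBE

A crude bound is enough to deal with the gambles that are not even.

*Lemma 2.* $\mathcal C$ contains an axis-parallel cube of side $1/(4n^7k^4)$. ◁

*Proof.* For $g\in\mathcal K$, let $\bar g$ be its mean payoff, $\tilde g:=g-\bar g$, and $\nu_g:=\tilde g/\|\tilde g\|_2$. The unit vectors $\nu_g$ are distinct. The vectors $nk\tilde g$ are integral, with squared norm at most $n^3k^2$, and two nonparallel integer vectors have Gram determinant at least one. Hence $\nu_f\cdot\nu_g\le1-\theta$ for $f\ne g$, where $\theta:=1/(2n^6k^4)$.

Choose any numbers $r_g\in[(1-\theta)/n,1/n]$. The vectors $1/n-r_g\nu_g$ are probability mass functions. Their lower envelope takes the value $\bar g-r_g\|\tilde g\|_2$ in $g$, and $\|\tilde g\|_2\ge1/2$. □

### 3.2 ADDING INDEPENDENT NOISE

We add independent noise to a concave function. Each supporting vector adapts to the noise one step above its point and guards against the worst possible noise everywhere else.

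*Proposition 1.* $\liminf H\ge h^*$. ◁

*Proof.* Fix a small $\varepsilon>0$, then a much smaller $\delta>0$ with $\mu+\delta<w$, and let $n$ be large. Let $(Z_x)_{x\in\mathcal X}$ be independent copies of $Z$. Let $\mathcal E\subseteq[0,w]^{\mathcal X}$ be the following event: for every $\delta$-even $x$ and every $j<k$, the average of $\max\{w/2,Z_{x+e_i}\}$ over the $i$ in level $j$ is at most $\mu+\delta$.

By Hoeffding's inequality, each of these at most $kN$ conditions fails with probability exponentially small in $n$. They are decreasing events in independent variables, so the probability that all hold is at least the product of their probabilities (Harris 1960). Thus $\mathcal E$ has probability $e^{-o(N)}$. Again by Hoeffding's inequality, the joint density of the $Z_x$ exceeds $e^{-N(h^*-\delta)}$ only with probability exponentially small in $N$. Therefore
$$\operatorname{vol}\mathcal E\ge e^{N(h^*-\delta-o(1))}.$$

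For a point of $\mathcal E$ and $\delta$-even $x$, define
$$F(x):=cn+\sum_i\big((1-\varepsilon)\Theta(x_i)+\varepsilon x_i\big)+(1-\varepsilon)Z_x,$$
with a constant $c$ to be chosen. We construct a supporting vector at $x$.

For $x_i<k$, choose $\rho_i$ between $\max\{w/2,Z_{x+e_i}\}$ and $w$, with average exactly $\mu+\delta$ on each level. Put
$$\pi_i:=(1-\varepsilon)(s_{x_i}+\rho_i)+\varepsilon\ \text{ if }x_i<k,\qquad \pi_i:=\theta\ \text{ if }x_i=k,$$
where $\theta\in[0,\varepsilon]$. By Lemma 1, for a constant $A$ depending only on $k$ and $\varepsilon$,
$$\frac1n\sum_i\pi_i=1-\frac{\varepsilon-\theta}{k+1}+O(\delta),\qquad \frac{\pi\cdot x}n=A+\frac{k\theta}{k+1}+O(\delta).$$
Choose $c$, depending only on $k$ and $\varepsilon$, so that $F(x)/n=A+k\varepsilon/(2k+2)+O(\delta)$ for all $\delta$-even $x$. Then some $\theta=\varepsilon/2+O(\delta)$ gives $\pi\cdot x=F(x)$ and $\sum_i\pi_i<n$. Increase the entries on level $0$ until the sum is $n$. This leaves $\pi\cdot x$ unchanged.

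Now take another $\delta$-even point $z$. Since $s_{j-1}-s_j=2w$ and $s_{k-1}=w$, comparing slopes in each coordinate gives
$$\frac{\pi\cdot z-F(z)}{1-\varepsilon}\ \ge\sum_{i:z_i>x_i}\rho_i(z_i-x_i)+\sum_{i:z_i<x_i}w(x_i-z_i)-Z_z.$$
If $z=x+e_i$, the right-hand side is nonnegative because $\rho_i\ge Z_z$. Otherwise there is a downward step or there are two upward steps, so the sums total at least $w\ge Z_z$.

Hence the lower envelope of the mass functions $\pi/n$ takes the values $F(x)/(nk)$ on the $\delta$-even gambles. The projection of $nk\,\mathcal C$ onto these coordinates therefore has volume at least $(1-\varepsilon)^Ne^{N(h^*-\delta-o(1))}$.

By convexity, $\mathcal C$ contains the sum of $(1-\varepsilon)\mathcal C$ and $\varepsilon$ times the cube of Lemma 2. Passing from the projection to the whole polytope thus costs at most a factor $(1-\varepsilon)^N$, and a factor $\varepsilon n^{-O(1)}$ for each remaining gamble. There are $o(N/\ln n)$ of those, so
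$$\liminf H\ge h^*-\delta+2\ln(1-\varepsilon).$$
Let $\delta$ and then $\varepsilon$ tend to zero. □

### 3.3 DECOUPLING NEIGHBORING VALUES

From now on, $F$ is the rescaled version of a uniformly distributed $\underline P$. At the points of $\mathcal X\setminus k\mathcal K$ we give it independent uniform values in $[0,1]$. Then $F$ is uniform on a convex body, $0\le F\le nk$, and $h(F)=NH$. Its law is invariant under permutations of $\Omega$. Let $x$ be uniform on $\mathcal X$ and independent of $F$.

We use two standard facts. Linear images and coordinate conditionals of log-concave laws are log-concave (Prékopa 1973). A real log-concave variable $\xi$ satisfies $\mathbb E|\xi|^p\le C_p(\mathbb E|\xi|)^p$ for $p\ge1$ (Borell 1974).

*Lemma 3 (Increments).* For large $n$, if $z$ is $1/(2k+2)$-even and $z_i<k$, then $\mathbb E|F(z+e_i)-F(z)|\le2k+2$. Conditionally on $x_i<k$, every moment of $F(x+e_i)-F(x)$ is bounded uniformly in $n$. ◁

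*Proof.* By (1)–(3), the increments at $z$ are nonnegative and sum to at most $n$. Those on one level are identically distributed, and there are at least $n/(2k+2)$ of them. This bounds their means, and log-concavity bounds their other moments. The remaining points are exponentially rare, and $0\le F\le nk$. □

Let $h_r$ be the average over $z\in\mathcal X$ of the conditional entropy of $F(z)$, given the values at all other points that differ from $z$ only in the first $r$ coordinates. By symmetry, any other $r$ coordinates give the same number. The $h_r$ decrease with $r$, and Lemma 3 bounds $h_1$ from above.

*Lemma 4 (Localization).* For fixed $r$, we have $H\le h_r+o(1)$. ◁

*Proof.* Include each point of $\mathcal X$ in a set $\mathcal S$ independently with probability $\beta:=(\ln n)^{-2}$. For every outcome,
$$h(F)\le|\mathcal S|\ln(nk)+\sum_{z\notin\mathcal S}h\big(F(z)\mid F|_{\mathcal S}\big).$$
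Take $\lfloor n/r\rfloor$ disjoint groups of $r$ coordinates. For a given $z$, each group determines the set of other points that differ from $z$ only in that group. These sets are disjoint, and each lies in $\mathcal S$ with probability $\beta^{(k+1)^r-1}$.

Let $\beta'$ be the probability that $z\in\mathcal S$ or that none of these sets lies in $\mathcal S$. For large $n$, $\beta'\le2\beta$. In that case, bound the contribution of $z$ by $\ln(nk)$. Otherwise, pick uniformly one of the sets that lie in $\mathcal S$ and condition on it alone. The chosen group is uniformly distributed, so averaging gives
$$H\le(1-\beta')h_r+\beta'\ln(nk).$$
By Proposition 1, $h_r$ is then also bounded below, and the claim follows. □

Fix $t$. For each fixed $M$ and large $n$, the numbers $h_t\ge h_{2t}\ge\dots\ge h_{Mt}$ lie in a bounded interval that does not depend on $M$. So one of their gaps is $O(1/M)$. Letting $M$ grow slowly, we can choose $r=r(n)\ge1$ with
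$$h_r-h_{r+t}\to0,\qquad H\le h_{r+t}+o(1).$$

Write $x=(y,x')$, with $y$ in the *block* $\mathcal B:=\{0,\dots,k\}^t$, and abbreviate $F(z,x')$ to $F(z)$ for $z\in\mathcal B$. Let $\mathcal F$ be the $\sigma$-field generated by

- the vector $x'$, and
- the values of $F$ at all points that agree with $x$ beyond coordinate $t+r$ and differ from it in at least one of the coordinates $t+1,\dots,t+r$.

Note that $y$ is independent of $\mathcal F$. Let $Q_z$ be the conditional quantile function of $F(z)$ given $\mathcal F$. By log-concavity it is locally absolutely continuous, and the corresponding entropy is $\int_0^1\ln Q_z'$.

On average over $z$, the entropy of $F(z)$ given $\mathcal F$ is at most $h_r$. Given the rest of the block as well, it equals $h_{r+t}$. This has two consequences. The first is
$$H\le\mathbb E\int_0^1\ln Q_y'+o(1).\tag{6}$$
The second, by the chain rule, is that the expected relative entropy of the block's conditional law with respect to the product of its marginals is at most $|\mathcal B|(h_r-h_{r+t})=o(1)$.

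By Pinsker's inequality and a maximal coupling, there are therefore independent uniform variables $(u_z)_{z\in\mathcal B}$ on $[0,1]$, independent of $(\mathcal F,y)$, such that with probability $1-o(1)$,
$$F(z)=G(z):=Q_z(u_z)\quad\text{for all }z\in\mathcal B.\tag{7}$$

### 3.4 REPLACING VALUES BY QUANTILES

Independent values can be high and low at the same time. We use this to strengthen (2).

Fix $0<\eta<\min\{q,1/2\}$ and put
$$L_z:=Q_z(\eta),\qquad U_z:=Q_z(1-\eta),\qquad W_z:=U_z-L_z,\qquad R_z:=\int_q^1(Q_z-L_z).$$
We write $X\lesssim Y$ if $\lim_{t\to\infty}\limsup_{n\to\infty}\mathbb E\max\{X-Y,0\}=0$, and $X\approx Y$ if this holds in both directions. These relations are preserved by conditional expectations and by multiplication with bounded nonnegative variables.

Let $z^*$ be obtained from $(z,x')$ by raising coordinate $t+1$ by one, or lowering it if it equals $k$. Then $F(z^*)$ is $\mathcal F$-measurable. By Lemma 3, each of $F(y)$, $G(y)$, $L_y$ and $U_y$ differs from $F(y^*)$ by a variable whose moments are bounded uniformly in $n$ and $t$. For the last two, the bounds depend on $\eta$. Differences between such quantities at points within two steps of $y$ have bounded moments as well. Moreover, the $\mathcal F$-measurable variable $V:=F(0^*)/(nk)$ satisfies
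$$V\approx F(y)/(nk).\tag{8}$$

Let $\langle\cdot\rangle$ denote the average over $y\in\mathcal B$ and over distinct $i,i'\le t$, with $\mathcal F$ held fixed. Define
$$W:=\langle W_y\rangle,\qquad R:=\langle R_y\rangle,\qquad D_j:=\langle L_{y+e_i}-L_y\mid y_i=j\rangle.$$

We need an *averaging rule*: if an $L^2$-bounded quantity does not involve one of the indices $i,i'$, then conditioning on the value of $y$ at that index does not change its average, up to $\approx$. Indeed, such conditioning weights $y$ by $k+1$ times the relative frequency of that value among the available coordinates. This weight is $1+O(t^{-1/2})$ in $L^2$. For example,
$$\langle W_{y+e_i}\mid y_i=j\rangle=\langle W_y\mid y_i=j+1\rangle\approx W.$$

Define the *slacks*
$$\sigma_i(z):=\begin{cases}L_z-U_{z-e_i}&\text{if }z_i=k,\\ 2L_z-U_{z-e_i}-U_{z+e_i}&\text{if }0<z_i<k,\end{cases}$$
and their averages $S_j:=\langle\sigma_i(y)\mid y_i=j\rangle$ for $1\le j\le k$.

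*Lemma 5 (Slopes).* With probability tending to one as $n\to\infty$, all slacks are nonnegative. Furthermore, $S_j\gtrsim0$ and
$$D_j\approx(2(k-j)-1)W+\sum_{j'>j}S_{j'}\qquad(0\le j<k).\quad◁$$

*Proof.* If some slack is negative, then $G$ violates (2) with conditional probability at least $\eta^3$. By (7), $G$ violates (2) with probability $o(1)$. This proves the first claim, and boundedness in $L^2$ gives $S_j\gtrsim0$.

The averaging rule gives $S_k\approx D_{k-1}-W$, and $S_j\approx D_{j-1}-D_j-2W$ for $0<j<k$. Summing these relations gives the formula. □

### 3.5 SPENDING THE PROBABILITY MASS

Next we use (3), at a point whose value happens to be low. To obtain the typical value along with the volume, we weight the levels. For $|\tau|\le1/2$, put
$$c_j:=1+\tau(j/k-v_k),\qquad \phi_\tau:=\frac1{k+1}\sum_{j<k}c_j\psi_j=\phi+\tau(\chi-v_k\phi).$$
Since $0\le\chi\le\phi$, Lemma 1 gives $0\le v_k\le1$, so $1/2\le c_j\le3/2$.

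*Proposition 2 (Budget).*
$$\Big\langle\int_\eta^{1-\eta}\phi_\tau Q_y'\Big\rangle+\frac1{2k+2}\sum_{j=1}^kS_j\ \lesssim\ 1+\tau(V-v_k).\quad◁$$

*Proof.* Let $\pi$ be the supporting vector at $x$ of least Euclidean norm. In the exponentially rare case $x\notin k\mathcal K$, put $\pi:=0$. Outside that case, (1) gives
$$\frac1n\sum_{i\le n}c_{x_i}\pi_i=1+\tau\big(\underline P(x/k)-v_k\big).$$
Put $\hat\pi_i:=\min\{\pi_i,t^{1/4}\}$. The pairs $(x_i,\hat\pi_i)$ are exchangeable. So the average of $c_{x_i}\hat\pi_i$ over $i\le t$ differs from its average over $i\le n$ by $O(t^{-1/4})$ in $L^2$. With (8), this gives
$$\frac1t\sum_{i\le t}c_{y_i}\hat\pi_i\lesssim1+\tau(V-v_k).\tag{9}$$

We combine the inequalities (3) with the multipliers
$$\alpha_i:=\mathbf 1\{u_{y+e_i}>q\},\qquad \alpha_{ii'}:=\frac{k+1}{\eta qt}\,\mathbf 1\{u_{y+e_i}\le q,\ u_{y+e_{i'}}\le q,\ u_{y+e_i+e_{i'}}\ge1-\eta\}.$$
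Here $i$ and $i'$ are distinct elements of $I_j:=\{i\le t:y_i=j\}$, for some $j<k$. Set
$$T_j:=\frac1t\sum_{i\in I_j}\alpha_i\big(G(y+e_i)-G(y)\big)+\frac1t\sum_{\{i,i'\}\subseteq I_j}\alpha_{ii'}\big(G(y+e_i+e_{i'})-G(y)\big).$$
This variable is bounded in $L^2$.

It contains at most $t^2$ differences, each with bounded twelfth moment. So the probability that one of them exceeds $t^{1/4}$ is $O(1/t)$. If none does, if (7) holds, and if the block lies in $k\mathcal K$, then these differences satisfy (3) with $\hat\pi$ in place of $\pi$.

The total multiplier of $\hat\pi_i$ is $\alpha_i+\sum_{i'}\alpha_{ii'}$. If $u_{y+e_i}>q$, it equals one. Otherwise, given $y_i$ and $u_{y+e_i}$, it is a sum of $t-1$ independent terms of size $O(1/t)$ and mean $1/t$, where the terms with $y_{i'}\ne y_i$ count as zero. It is therefore $1+O(t^{-1/2})$ in $L^2$. As $\hat\pi_i\le t^{1/4}$, we obtain
$$T_j\lesssim\frac1t\sum_{i\in I_j}\hat\pi_i.$$
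By (9),
$$\sum_{j<k}c_jT_j\lesssim1+\tau(V-v_k).\tag{10}$$

Multiply (10) by $\eta^{-1}\mathbf 1\{u_y\le\eta\}$ and take the conditional expectation given $\mathcal F$. The right-hand side is unchanged. On the left, we use that $G(y)\le L_y$ when $u_y\le\eta$, and that $G(y+e_i+e_{i'})\ge U_{y+e_i+e_{i'}}$ when $\alpha_{ii'}\ne0$. By independence of the $u_z$, the term $T_j$ becomes at least
$$\frac1{k+1}\big\langle(1-q)(L_{y+e_i}-L_y)+R_{y+e_i}\mid y_i=j\big\rangle+\frac{q(t-1)}{2(k+1)t}\big\langle U_{y+e_i+e_{i'}}-L_y\mid y_i=y_{i'}=j\big\rangle.$$
The quantity in the last average is $W_{y+e_i+e_{i'}}$ plus two increments of $L$ from level $j$ to level $j+1$. By the averaging rule, that average is $\approx W+2D_j$, and the first one is $\approx(1-q)D_j+R$. Hence
$$\frac1{k+1}\sum_{j<k}c_j\Big(D_j+\frac q2W+R\Big)\lesssim1+\tau(V-v_k).$$

Now insert Lemma 5. Every $S_j$ occurs in $D_0$, whose weight $c_0$ is at least $1/2$, and its other occurrences can be dropped. Finally,
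$$W_z=\int_\eta^{1-\eta}Q_z',\qquad R_z\ge\int_\eta^{1-\eta}\big(1-\max\{q,u\}\big)Q_z'(u)\,du.$$
So the coefficient of $Q_y'$ on level $j$ is $\psi_j$, which gives the claim. □

### 3.6 MATCHING THE BOUNDS

Let $\kappa(s):=s-1-\ln s\ge0$. Then
$$\ln Q_y'+\kappa(\phi_\tau Q_y')=\phi_\tau Q_y'-1-\ln\phi_\tau.$$
By Lemma 1, $\chi/\phi-v_k$ has integral zero, and its absolute value is at most one. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, we get $-\int_0^1\ln\phi_\tau\le h^*+\tau^2$.

Writing $J:=\langle\int_\eta^{1-\eta}\ln Q_y'\rangle$, Proposition 2 therefore yields
$$J+\Big\langle\int_\eta^{1-\eta}\kappa(\phi_\tau Q_y')\Big\rangle+\frac1{2k+2}\sum_jS_j\ \lesssim\ h^*+\tau(V-v_k)+\tau^2+O(\eta).\tag{11}$$

Outside $[\eta,1-\eta]$, we use $\ln Q_y'\le\lambda Q_y'-\ln\lambda$ with $\lambda:=\eta\min\{u,1-u\}$. The integral $\int_0^1\min\{u,1-u\}Q_y'(u)\,du$ is the conditional mean absolute deviation of $F(y)$ from its median. Its expectation is at most $\mathbb E|F(y)-F(y^*)|=O(1)$. So this range contributes at most $O(\eta\ln(1/\eta))$ to (6), and
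$$H\le\mathbb EJ+O(\eta\ln(1/\eta))+o(1).\tag{12}$$

Below we let $n\to\infty$, then $t\to\infty$, and then $\eta\to0$.

*Proof of Theorem 1.* With $\tau=0$, (11) and (12) give $\limsup H\le h^*$. Proposition 1 gives the matching lower bound. □

*Proof of Theorem 2.* For $0<\tau\le1/2$, apply (11) with both $\tau$ and $-\tau$. This gives
$$J\lesssim h^*-\tau|V-v_k|+\tau^2+O(\eta).$$
By (8), (12) and Theorem 1, we get $\limsup\mathbb E|F(x)/(nk)-v_k|\le\tau$. As $\tau$ is arbitrary, this proves the claim for uniformly chosen gambles.

Now let $g_n$ be $o(1)$-even. With probability $1-o(1)$, a permutation of $x$ can be joined to $kg_n$ by $o(n)$ unit steps through $o(1)$-even points. The permutation depends only on $x$, so it does not change the law of $F(x)$. By Lemma 3, the steps change $F$ by $o(n)$ in mean. □

*Proof of Theorem 3.* Take $\tau=0$. By (11), (12) and Theorem 1, both $\mathbb E\int_\eta^{1-\eta}\kappa(\phi Q_y')$ and every $\mathbb ES_j$ tend to zero in the iterated limit.

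For every $\varepsilon>0$ there is a $C_\varepsilon$ such that $|s-1|\le\varepsilon+C_\varepsilon\kappa(s)$ for all $s>0$. Hence $\mathbb E\int_\eta^{1-\eta}|Q_y'-Q'|\to0$. It follows that, in probability,
$$W_y\to w,\qquad F(y)-L_y-Q(u_y)\to0.$$
By symmetry among the first $t$ coordinates, $\mathbb E[\sigma_i(y)\mid y_i=j]=\mathbb ES_j$ for each fixed $i$. The negative parts of the slacks vanish in mean by Lemma 5, so $\sigma_i(y)\to0$ in probability.

These limits also hold at each point $z$ obtained from $y$ by prescribing its first $d$ coordinates, because prescribing them amounts to conditioning on an event of probability $(k+1)^{-d}$. The definition of the slacks now gives $L_{z+e_i}-L_z\to s_{z_i}$ for $i\le d$, by downward induction from $z_i=k-1$. The variables $Q(u_z)$ are independent copies of $Z$, so we have the stated limit law. Since the law in the theorem depends on neither $t$ nor $\eta$, it converges as $n\to\infty$. □

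## 4 VOLUMES & TYPICAL VALUES ANALYZED

We first look at lower probabilities (§4.1) and then at gambles with more payoffs (§4.2).

### 4.1 EVENT-BASED GAMBLES

For $k=1$, the set $\mathcal K$ consists of the indicators of the $2^n-2$ nontrivial events. We find $q\approx0.538$ and $\gamma_1\approx1.2367$.

**Volume** The normalized monotone set functions form an order polytope. Its volume is the number of linear extensions of the Boolean lattice divided by $|\mathcal K|!$ (Stanley 1986). Brightwell & Tetali (2003) showed that the $2^n$-th root of that number is asymptotic to $e^{-3/2}\binom n{\lfloor n/2\rfloor}$. The belief functions form a simplex of volume $1/|\mathcal K|!$, because Möbius inversion has determinant one. Theorem 1 places coherence between these two classes:

| class | asymptotic value of $\operatorname{vol}^{1/\lvert\mathcal K\rvert}$ |
|---|---|
| monotone set functions | $\sqrt{2/(\pi en)}$ |
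| coherent lower probabilities | $\gamma_1/n$ |
| belief functions | $e/2^n$ |

A uniformly chosen monotone set function is therefore coherent with probability $((2.55\ldots+o(1))/\sqrt n)^{2^n}$.

**Vacuity** We have $v_1=0$. By Theorem 2 and monotonicity, the lower probability of any sequence of events of size at most $(1/2+o(1))n$ tends to zero in probability. By conjugacy, an event of size $(1/2+o(1))n$ receives a probability interval that tends to $[0,1]$.

**Two-monotonicity** Choose $A$ uniformly among the subsets of $\Omega\setminus\{1,2\}$. By Theorem 3,
$$n\big(\underline P(A\cup\{1,2\})+\underline P(A)-\underline P(A\cup\{1\})-\underline P(A\cup\{2\})\big)$$
converges in law to $Z_{11}+Z_{00}-Z_{10}-Z_{01}$. This variable is continuous and symmetric. So a uniformly chosen coherent lower probability violates, in expectation, asymptotically half of the elementary two-monotonicity inequalities.

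### 4.2 VALUES-BASED GAMBLES

A single intermediate payoff removes the vacuity: for $k\ge2$ we have $\chi>0$ and thus $v_k>0$. As $\mathcal K$ is closed under $g\mapsto1-g$, the typical upper prevision is $1-v_k$. Solving (4) gives:

| $k$ | 1 | 2 | 3 | $k\to\infty$ |
|---|---|---|---|---|
| $\gamma_k$ | 1.237 | 0.286 | 0.123 | $\sim k^{-2}$ |
| lower prevision | 0 | 0.154 | 0.210 | $1/3$ |
| upper prevision | 1 | 0.846 | 0.790 | $2/3$ |

The last column follows from $q\to1/2$.

## 5 CONCLUSIONS

We have determined the volume per dimension of the polytope of coherent lower previsions, for the power set and for every fixed grid of evenly spaced payoffs, as the possibility space grows. Near a typical gamble, a typical point of the polytope is a fixed quadratic function plus independent noise with density (5).

Although coherence imposes a great many constraints, few of them affect the leading constant. Our upper bound uses only monotonicity, concavity along coordinate lines, and the requirement that each supporting mass function pay for the increments one and two steps above its gamble.

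Our results do not cover gambles whose payoff frequencies are far from even. These form an exponentially small fraction of $\mathcal K$, so they do not influence the volume per dimension. In particular, the typical lower probability of an event of size $sn$ with $1/2<s<1$ remains undetermined. Nor have we treated the case in which $k$ grows with $n$.

## References

Baxendale, P. & Wong, T.-K. L. (2022). Random concave functions. *Ann. Appl. Probab.* 32. arXiv:1910.13668.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.

Brandão, F. G. S. L. & Harrow, A. W. (2016). Product-state approximations to quantum states. *Comm. Math. Phys.* 342.

Brightwell, G. R. & Tetali, P. (2003). The number of linear extensions of the Boolean lattice. *Order* 20.

Cover, T. M. & Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

De Bock, J. & De Cooman, G. (2015). Extreme lower previsions. *J. Math. Anal. Appl.* 421.

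Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.

Kahn, J. (2001). An entropy approach to the hard-core model on bipartite graphs. *Combin. Probab. Comput.* 10.

Nakharutai, N., Troffaes, M. C. M. & Caiado, C. C. S. (2018). Improved linear programming methods for checking avoiding sure loss. arXiv:1808.03076.

Narayanan, H. & Sheffield, S. (2024). Large deviations for random hives and the spectrum of the sum of two random matrices. *Ann. Probab.* 52. arXiv:2111.00421.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Quaeghebeur, E. (2010). Characterizing the set of coherent lower previsions with a finite number of constraints or vertices. *Proc. UAI 2010*. arXiv:1203.3509.

Quaeghebeur, E. & De Cooman, G. (2008). Extreme lower probabilities. *Fuzzy Sets and Systems* 159.

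Raghavendra, P. & Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA 2012*.

Stanley, R. P. (1986). Two poset polytopes. *Discrete Comput. Geom.* 1.

Studený, M. & Kratochvíl, V. (2022). Facets of the cone of exact games. *Math. Methods Oper. Res.* 95.

Walley, P. (1991). *Statistical Reasoning with Imprecise Probabilities*. Chapman & Hall.
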